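\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Exact Bayesian Gaussian Process Regression Without Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian inference for the covariance parameters of a Gaussian process involves the determinant of an $n\times n$ matrix. For a general kernel, the usual options are to factorize the matrix, to approximate the posterior, or to run a Markov chain of unknown mixing time. We give a rejection sampler that computes no determinant and returns independent draws from the exact posterior, for every data set. It uses a random projection as an auxiliary variable. The number of rows needed is governed by the spread of the posterior, whatever the effective rank of the covariance matrix. Consider a prior on $t$ arbitrary bounded kernels and on a fixed number of variance parameters, bounded away from zero and infinity. When the data come from the model, a draw takes $tn^2\log^{O(1)}(tn)$ real-number operations in expectation. No assumption is made on the design, its dimension or the decay of the eigenvalues. Continuous range parameters of Mat\'ern and squared exponential kernels are also covered. In oracle models we show that order $n^2$ kernel evaluations are necessary, that our dependence on the posterior spread is optimal up to logarithms, and that evaluating the likelihood can need order $n$ linear solves where sampling needs polylogarithmically many.\\
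Some Keywords: Bayesian; Exact Sampling; Gaussian Processes; Intractable Normalizing Constants; Random Projections
\end{abstract}

\section{Introduction}
Gaussian process regression is valued for its measures of uncertainty, and these depend on covariance parameters that are rarely known. Suppose that
\begin{equation}\label{model}
y_i=f(x_i)+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2),\qquad i=1,\ldots,n,
\end{equation}
where the errors are independent and $f$ is a centred Gaussian process. Let $\theta$ collect $\sigma^2$ and the parameters of the kernel, and give it a prior $\pi$. The response vector $Y$ is $N(0,\Sigma_\theta)$ with $\Sigma_\theta=K_\theta+\sigma^2I$, and the posterior is
\begin{equation}\label{post}
\Pi(d\theta\mid y)\propto e^{\ell(\theta)}\pi(d\theta),\qquad
\ell(\theta)=-\tfrac12y^T\Sigma_\theta^{-1}y-\tfrac12\log\det\Sigma_\theta .
\end{equation}
The standard evaluation of $\ell$ takes $O(n^3)$ operations at each value of $\theta$.

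One response is to replace $K_\theta$ by a matrix of low rank, as in the predictive process (Banerjee et al., 2008). Banerjee, Dunson and Tokdar (2011) condition on a random projection $\Phi f(X)$ with $m$ rows, at a cost of $O(n^2m)$ for each value of the range parameter. They report that the choice of approximation affects both the posterior of $\theta$ and the mixing of the sampler, and they leave the convergence of that posterior for later study. The rank required by such methods depends on the eigenvalues of $K_\theta$ and may be large (Stein, 2014; Burt et al., 2019). Projecting the responses themselves also loses information about $\theta$ (Cazelles and Tobar, 2026). Nearly linear algorithms are available under structural assumptions, such as elliptic Green's functions at evenly spread points in fixed dimension (Sch\"afer et al., 2021).

A second response is to keep $K_\theta$, solve linear systems iteratively, and estimate the log determinant from random probes (Ubaru et al., 2017; Dong et al., 2017; Gardner et al., 2018; Madhavan et al., 2026). Stein et al. (2013) showed that few probes can give nearly efficient estimating equations. However, the estimated log determinant can have standard error of order $(n/m)^{1/2}$ with $m$ probes, and substituting it into \eqref{post} changes the posterior. Filippone and Engler (2015) use stochastic gradients in a discretized Langevin algorithm, and Lyne et al. (2015) use unbiased likelihood estimates that may be negative.

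A third response is to remove the determinant with auxiliary variables. This is the pseudofermion method of lattice field theory (Weingarten and Petcher, 1981; Clark and Kennedy, 2007), applied to Gaussian models by Ellam et al. (2017) and Kielstra and Lindsey (2024). The algorithms of M\o ller et al. (2006) and Murray et al. (2006) do the same for general normalizing constants. These methods are the closest to ours. They give Markov chains with the right invariant distribution, but do not bound the cost of a posterior draw for general kernels.

In this article we show that an exact posterior draw costs little more than a posterior mean. We treat the random projection as an auxiliary variable and build a rejection sampler that is exact for every number of rows. For the families defined in \S3.2, with a fixed number of continuous parameters and polynomially bounded condition numbers, and for data from the model, polylogarithmically many rows suffice on average. With bounded kernels and a bounded signal-to-noise ratio, the resulting cost is nearly quadratic in $n$. We know of no earlier such guarantee for general kernels. Correctness does not rely on the model being true. Only the running time does, and we bound it for every data set. Proofs are in the Appendix.

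\section{Exact Random Projection Methodology}
\subsection{Determinants and Auxiliary Variables}
Let $\|\cdot\|_2$ and $\|\cdot\|_F$ be the spectral and Frobenius norms. Throughout, $n\ge2$, the parameter space $\Theta$ is a compact metric space, and $\theta\mapsto\Sigma_\theta$ is a continuous map into the positive definite matrices. After rescaling the data we may assume that
\begin{equation}\label{bounds}
I\preceq\Sigma_\theta\preceq e^\lambda I\qquad(\theta\in\Theta)
\end{equation}
for a known $\lambda\ge1$. For a bounded kernel and $\sigma^2$ in a fixed compact subinterval of $(0,\infty)$, we have $\lambda=O(\log n)$. For an integer $m\ge1$, put
\[
q(\theta)=y^T\Sigma_\theta^{-1}y,\qquad A_\theta=\log\Sigma_\theta,\qquad S_\theta=\Sigma_\theta^{1/(2m)}.
\]
A standard normal matrix will mean an $m\times n$ matrix of independent $N(0,1)$ entries. Integration over $m\times n$ matrices $\Phi$ gives
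\[
(\det\Sigma_\theta)^{-1/2}\propto\int\exp\bigl\{-\tfrac12\tr(\Phi\Sigma_\theta^{1/m}\Phi^T)\bigr\}\,d\Phi .
\]
With $m=1$ this is the identity used by Ellam et al. (2017). The use of $m$th roots follows Clark and Kennedy (2007). It gives an unbiased importance weight for a ratio of determinants. The weight is in general unbounded, so it cannot be used directly for rejection sampling.

\subsection{Generalization: A Rejection Sampler}
Fix a centre $\theta_*\in\Theta$ and a bounded measurable function $h$ on $\Theta$, to be thought of as a guess at the log likelihood. For an $m\times n$ matrix $Z$ define
\begin{align*}
T(\theta,\theta_*,Z)&=\tfrac12\|ZS_\theta^{-1}S_{\theta_*}\|_F^2-\tfrac12\|Z\|_F^2,\\
D(\theta,Z)&=-\tfrac12q(\theta)+T(\theta,\theta_*,Z)-h(\theta),\qquad
M(Z)=\sup_{\theta'\in\Theta}D(\theta',Z).
\end{align*}

\begin{algorithm}[ht]
\caption{One attempt at a posterior draw}\label{a1}
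\textit{Given $m$, $\theta_*$ and $h$, we return either a value of $\theta$ or a failure.}\\
1. Draw $\theta$ from the distribution proportional to $e^{h(\theta)}\pi(d\theta)$.\\
2. Draw a standard normal matrix $\Omega$, and form the projection $\Phi=\Omega S_{\theta_*}^{-1}$.\\
3. Set $Z=\Phi S_\theta$.\\
4. Return $\theta$ with probability $\exp\{D(\theta,Z)-M(Z)\}$. Otherwise report failure.
\end{algorithm}

\begin{theorem}\label{th1}
For every $y$, $m$, $\theta_*$ and $h$, Algorithm \ref{a1} succeeds with positive probability. Conditionally on success, its output has distribution $\Pi(\cdot\mid y)$.
\end{theorem}

\subsection{Properties of the Method}
\par(1) Source of exactness: The determinant enters as the Jacobian of the map from $\Omega$ to $Z$. Dividing by $e^{M(Z)}$ turns the unbounded weight into a probability. This causes no bias, because after weighting $Z$ is standard normal whatever the value of $\theta$. A correction that has the same mean for every state is also the mechanism behind the perfect sampler of Fill (1998).

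\par(2) Role of the number of rows: In a low-rank approximation, $m$ controls the error. Here it controls only the probability of success. Define
\[
\Delta(\theta,\theta')=\|A_\theta-A_{\theta'}\|_F .
\]
For standard normal $Z$ and $m\ge\lambda$, the statistic $T$ estimates $\frac12\log(\det\Sigma_{\theta_*}/\det\Sigma_\theta)$ with bias and variance $O\{\Delta(\theta,\theta_*)^2/m\}$. Thus $m$ need only be large compared with squared distances between plausible values of $\theta$.

\par(3) Tuning and restarts: Before each attempt we may choose $m$, $\theta_*$ and $h$ by any method, including a randomized one that sometimes goes wrong. A poor choice wastes time but does not bias the output. Separate runs give independent draws, so no question of mixing arises.

\section{Projection Construction \& Computational Cost}
\subsection{The number of rows}
Let $H\ge1$ be such that $\Theta$ contains a set of at most $e^H$ points, called the net, with the following property. Every $\theta$ has a net point $\theta'$ satisfying
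\begin{equation}\label{net}
e^{-1/n}\Sigma_{\theta'}\preceq\Sigma_\theta\preceq e^{1/n}\Sigma_{\theta'} .
\end{equation}
If $\Theta$ has $t$ elements, we can take $H=1+\log t$. We measure the spread of the posterior by
\[
R(y)=\inf\Bigl\{r\ge1:\iint e^{\Delta(\theta,\theta')^2/r^2}\,\Pi(d\theta\mid y)\,\Pi(d\theta'\mid y)\le2\Bigr\}.
\]
Since $\Delta^2\le n\lambda^2$, we always have $R(y)^2\le2n\lambda^2$. The algorithm does not need to know $R(y)$.

The centre and the proposal are obtained from a pilot projection $\Omega_0$, through
\begin{align*}
g_0(\theta)&=-\tfrac12q(\theta)-\frac1{2m}\tr(\Omega_0A_\theta\Omega_0^T),\\
h_0(\theta)&=-\tfrac12q(\theta)-\frac1{2m}\tr\{\Omega_0(A_\theta-A_{\theta_*})\Omega_0^T\}
+\frac{C_1H}{m^2}\|\Omega_0(A_\theta-A_{\theta_*})\|_F^2 .
\end{align*}
The last term raises the proposal far from the centre, where the pilot estimate is least reliable. The numbers $C_1$ here and $k_0$ below are absolute constants, fixed in the proof.

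\begin{algorithm}[ht]
\caption{Exact posterior sampling with an adaptive number of rows}\label{a2}
\textit{Given $y$, $\lambda$ and $H$, we return a draw from $\Pi(\cdot\mid y)$.}\\
1. Set $m=\lceil\lambda+H\rceil$.\\
2. Draw a standard normal matrix $\Omega_0$. Choose a measurable $g$ with $\sup|g-g_0|\le1$.\\
3. Draw $\theta_*$ from the distribution proportional to $e^{g(\theta)}\pi(d\theta)$.\\
4. Choose a measurable $h$ with $\sup|h-h_0|\le1$.\\
5. Run Algorithm \ref{a1}. If it succeeds, return its output.\\
6. If there have been $k_0$ failures at the current $m$, double $m$. Go to step 2.
\end{algorithm}

\begin{theorem}\label{th2}
For every $y$, Algorithm \ref{a2} stops almost surely and returns a draw from $\Pi(\cdot\mid y)$. The expected sum of $m$ over all its attempts is at most $C\{\lambda+HR(y)^2\}$, where $C$ is an absolute constant.
\end{theorem}

The spread is typically small, because covariance matrices that are far apart in $\Delta$ are easily told apart by the data. Let $P_\pi=\int N(0,\Sigma_\theta)\,\pi(d\theta)$ be the distribution of $Y$ under the model, and let $KL$ denote Kullback--Leibler divergence.

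\begin{theorem}\label{th3}
If $Y$ has any distribution $P$, then
\[
E\{R(Y)^2\}\le C\lambda\{H+KL(P,P_\pi)\},
\]
where $C$ is an absolute constant. In particular, if $Y\sim P_\pi$, the expected sum of $m$ in Algorithm \ref{a2} is $O(\lambda H^2)$.
\end{theorem}

Neither identifiability nor asymptotics is involved. For any set $U$ of positive prior mass, Jensen's inequality gives
\[
KL(P,P_\pi)\le\log\frac1{\pi(U)}+\sup_{\theta\in U}KL\{P,N(0,\Sigma_\theta)\}.
\]
The theorem therefore also applies at a fixed true parameter, and it allows for misspecification.

\subsection{Reduction to linear systems}
We work in the real-number model. Arithmetic, comparisons, elementary functions, uniform and normal draws, and evaluations of the kernel and prior density have unit cost.

Fix $p\ge0$. Call the model \emph{regular with $J$ pieces} if $\Theta$ is a disjoint union of $J$ copies of $[-1,1]^p$, on each of which the following hold.
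\begin{itemize}
\item[(i)] The prior has a positive density, which varies by a factor of at most 2.
\item[(ii)] The map $\theta\mapsto\Sigma_\theta$ extends holomorphically to $\mathcal U=\{z\in\mathbb C^p:\max_i|z_i|<4\}$, and $\|\Sigma_0^{-1/2}\Sigma_z\Sigma_0^{-1/2}-I\|_2\le1/2$ there. Here $\Sigma_0$ is the matrix at the centre of the piece.
\end{itemize}
The pieces need not be related to each other. With $p=0$, every prior on $J$ covariance matrices is regular.

A \emph{solver of cost $\tau\ge n$} takes $\theta\in\Theta$, $s\ge0$, $v\in\mathbb R^n$ and $0<\varepsilon<1$. It always returns $(\Sigma_\theta+sI)^{-1}v$ to within $\varepsilon\|v\|$, and it uses at most $\tau\log(2/\varepsilon)$ operations in expectation. This is the calculation behind a posterior mean with noise variance $\sigma^2+s$.

\begin{theorem}\label{th4}
Suppose that the model is regular with $J$ pieces and has a solver of cost $\tau$. Then Algorithm \ref{a2} can be implemented exactly, and for every $y$ its expected cost is at most
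\[
J\tau R(y)^2\{\lambda+\log(Jn)+\log(1+\|y\|)\}^{O(1)}.
\]
If $Y\sim P$ and $E\|Y\|^2\le ne^\lambda$, as holds for $P=P_\pi$, the expected cost is at most
\[
J\tau\{1+KL(P,P_\pi)\}\{\lambda+\log(Jn)\}^{O(1)}.
\]
The implied constants depend only on $p$. The matrices are accessed only through the solver.
\end{theorem}

\subsection{Lower bounds}
The next result applies to randomized and adaptive algorithms. A \emph{product} is a request for $F(\Sigma_\theta)v$, where the algorithm chooses $\theta$, the vector $v$ and the scalar function $F$. A linear solve is one product.

\begin{theorem}\label{th5}
There is an absolute constant $c>0$ for which the following hold. Consider all models with $n\ge4$, a uniform prior on $\Theta=\{0,1\}$, $\sigma^2=1$ and kernels bounded by 1.

(a) Let $1\le k\le n/2-1$ be an integer. Suppose that an algorithm uses only products, and samples the posterior to total variation error $0.01$ whenever $R(y)^2\le k+2$. On some such input it needs at least $ck$ products in expectation.

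(b) Suppose that an algorithm uses only products, and in every model finds $\ell(1)-\ell(0)$ to within $0.1$ with probability $2/3$ when $Y\sim P_\pi$. In some model it needs at least $cn-2$ products in expectation.

(c) Suppose that an algorithm accesses the kernels only through their entries, and in every model samples the posterior with mean total variation error at most $c$ when $Y\sim P_\pi$. In some model it reads at least $cn^2$ entries in expectation.
\end{theorem}

By (a), the factor $R(y)^2$ cannot be removed from a reduction to linear solves. By (b) and Theorem \ref{th4}, on data from the model a rough evaluation of the likelihood can need order $n$ solves, while an exact posterior draw needs polylogarithmically many.

\section{Parameter Estimation And Illustrations}
\subsection{Bayesian inference for the parameters}
Fix $r\ge1$. In \eqref{model}, let
\begin{equation}\label{family}
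\sigma^2=e^{\alpha_0},\qquad k_\theta(x,x')=\sum_{j=1}^re^{\alpha_j}k_{j,a}(x,x'),\qquad a\in\{1,\ldots,t\}.
\end{equation}
The $k_{j,a}$ are arbitrary positive semidefinite kernels on an arbitrary input space, with $k_{j,a}(x,x)\le1$. The index $a$ has any prior. The continuous parameters are either known, or are independent of $a$ with a fixed continuous positive density on a fixed compact box.

\begin{theorem}\label{th6}
In the following cases, for every design and every $y$, Algorithm \ref{a2} gives an exact draw from the posterior of all the parameters. The costs are expectations when $Y\sim P_\pi$.

(a) For the model \eqref{family}, the cost is $O\{tn^2\log^{O(1)}(tn)\}$.

(b) Suppose that the inputs are in $\mathbb R^d$ and that
\[
k_{j,a}(x,x')=\int_0^\infty\exp(-ue^{\beta_j}\|x-x'\|^2)\,\mu_{j,a}(du)
\]
for probability measures $\mu_{j,a}$, with $\beta_1,\ldots,\beta_r$ included among the continuous parameters. The cost is $O\{td^rn^2\log^{O(1)}(tdn)\}$.

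(c) Suppose in \eqref{family} that $r=1$, and that each kernel matrix is specified by its inverse, which is diagonally dominant with at most $\nu$ nonzero entries, all of size $n^{O(1)}$. The cost is $O\{t\nu\log^{O(1)}(tn)\}$.

The constants depend only on $r$, on the prior or known values of the continuous parameters, and in (c) on the exponent bounding the entries.
\end{theorem}

By Theorem \ref{th5}(c), the dependence on $n$ in (a) is optimal up to logarithms when the kernels are accessed through their entries.

\subsection{Illustrations}
Banerjee, Dunson and Tokdar (2011) use a squared exponential kernel, a discrete prior on its range, and gamma priors on the two precisions. Once the gamma priors are truncated to compact subintervals of $(0,\infty)$, this is case (a). Their projection costs $O(n^2m)$ per range value, where $m$ is the rank needed to approximate the kernel matrix. For data from the model, an exact draw has the same form of cost with $m$ replaced by a power of $\log(tn)$. Case (b) makes the range continuous, and includes the Mat\'ern and rational quadratic kernels. Case (c) includes proper conditional autoregressions with diagonally dominant precision on arbitrary graphs.

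In cases (a) and (b), prediction of up to $n$ new responses $Y'$ is no harder. Given the sampled $\theta$, let $\bar\Sigma$ be the covariance matrix of $(Y,Y')$, and put $(U,U')=\bar\Sigma^{1/2}\omega$ for a standard normal vector $\omega$. Then
\[
U'+\bar\Sigma_{21}\Sigma_\theta^{-1}(y-U)
\]
has the posterior predictive distribution. By Lemma \ref{fun} and the solver in the proof of Theorem \ref{th6}, it can be computed to Euclidean error $\varepsilon$ in expected time $n^2\log^{O(1)}\{(n+\|y\|)/\varepsilon\}$.

\section{Concluding Remarks}
A projection that approximates a covariance matrix must capture all its large eigenvalues. A projection used to sample the posterior need only compare covariance matrices that the data leave plausible. Under the model those matrices are close on the logarithmic scale, and this is why few rows suffice.

The results concern operation counts. We have not implemented the method or analysed rounding error, and the constants are not optimized. Continuous parameters are handled with a decision procedure for polynomial inequalities, which is efficient only for fixed $p$. The stated costs are per draw, and the cost of the general solver grows linearly with the signal-to-noise ratio. On badly misspecified data $R(y)^2$ can be of order $n$, and the bound is then cubic. Theorem \ref{th5}(a) shows that methods based only on products cannot avoid order $n$ solves on all such data. Whether direct access to the entries allows nearly quadratic time for every $y$ remains open.

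\section*{Appendix}
The letter $C$ denotes a constant that may change between occurrences. It is absolute in the proofs of Theorems \ref{th2} and \ref{th3}.

\subsection*{Proof of Theorem \ref{th1}}
Let $\varphi$ be the density of a standard normal matrix. Given $\theta$, we have $\Omega=ZS_\theta^{-1}S_{\theta_*}$. This linear map of $Z$ has Jacobian
\[
\det(S_\theta^{-1}S_{\theta_*})^m=\exp\{-\tfrac12\tr(A_\theta-A_{\theta_*})\}.
\]
Hence the density of $Z$ given $\theta$ is
\[
\varphi(Z)\exp\{-T(\theta,\theta_*,Z)-\tfrac12\tr(A_\theta-A_{\theta_*})\}.
\]
Put $\ell_*(\theta)=-\frac12q(\theta)-\frac12\tr(A_\theta-A_{\theta_*})$, which differs from $\ell(\theta)$ by a constant. Multiply the last display by the proposal distribution and by $e^{D-M}\le1$. The terms $T$ and $h$ cancel, and the joint measure of $(\theta,Z)$ on the event of success is
\[
\frac{e^{\ell_*(\theta)}\pi(d\theta)}{\int e^h\,d\pi}\;e^{-M(Z)}\varphi(Z)\,dZ .
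\]
This is a product measure whose first factor is proportional to the posterior. The function $M$ is finite and lower semicontinuous, so the probability of success is
\begin{equation}\label{acc}
\frac{\int e^{\ell_*}\,d\pi}{\int e^h\,d\pi}\int e^{-M(Z)}\varphi(Z)\,dZ>0 .
\end{equation}
\qed

\subsection*{Proof of Theorem \ref{th2}}
\begin{lemma}\label{conc}
There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge\max(\lambda,400H)$, put $\eta=C_0H/m$, and let $\Omega$ be standard normal. With probability at least $1/2$, for all $\theta,\theta'\in\Theta$, writing $B=A_\theta-A_{\theta'}$ and $\Delta=\|B\|_F$,
\begin{gather}
|m^{-1}\tr(\Omega B\Omega^T)-\tr B|\le C_0+\eta\Delta^2,\label{c1}\\
\Delta^2/4-C_0\le m^{-1}\|\Omega B\|_F^2\le4\Delta^2+C_0,\label{c2}\\
T(\theta,\theta',\Omega)+\tfrac12\tr B\le C_0+\eta\Delta^2.\label{c3}
\end{gather}
\end{lemma}

\begin{proof}
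For $|s|<1/2$ we have $\log Ee^{s(\chi_1^2-1)}\le s^2/(1-2|s|)$. As in Laurent and Massart (2000), it follows that for symmetric $G$ and $0<x\le m$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{lm}
|\tr(\Omega G\Omega^T)-m\tr G|\le2(mx)^{1/2}\|G\|_F+2x\|G\|_2\le4(mx)^{1/2}\|G\|_F .
\end{equation}
Take $x=2H+4$, so that $x\le6H$ and $64x\le m$. Apply \eqref{lm} to $G=I$ and, for each ordered pair of net points, to
\[
G_1=B/m,\qquad G_2=B^2/m,\qquad G_3=\tfrac12(S_\theta^{-1}S_{\theta'}^2S_\theta^{-1}-I).
\]
All these inequalities hold with probability at least $1-8e^{-4}>1/2$. Work on that event. The choice $G=I$ gives $\|\Omega\|_F^2\le2mn$.

Consider first a pair of net points. For $G_1$, the right side of \eqref{lm} is $4(x/m)^{1/2}\Delta\le2+12H\Delta^2/m$. For $G_2$, it is at most $\Delta^2/2$, while $m\tr G_2=\Delta^2$.

For $G_3$, note that $T(\theta,\theta',\Omega)=\tr(\Omega G_3\Omega^T)$. Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigensystems of $A_\theta$ and $A_{\theta'}$. The matrix $w_{ij}=(u_i^Tv_j)^2$ is doubly stochastic, and
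\[
\tr B=\sum_{i,j}w_{ij}(a_i-b_j),\qquad\Delta^2=\sum_{i,j}w_{ij}(a_i-b_j)^2 .
\]
All $a_i$ and $b_j$ lie in $[0,m]$, and $0\le e^s-1-s\le s^2$ for $|s|\le1$. Therefore
\[
m\tr G_3+\tfrac12\tr B=\frac m2\sum_{i,j}w_{ij}\Bigl\{e^{(b_j-a_i)/m}-1-\frac{b_j-a_i}m\Bigr\}\in\Bigl[0,\frac{\Delta^2}{2m}\Bigr].
\]
Since $\|S_\theta^{-1}\|_2\le1$, we also have
\[
4\|G_3\|_F^2\le\|S_{\theta'}^2-S_\theta^2\|_F^2=\sum_{i,j}w_{ij}(e^{b_j/m}-e^{a_i/m})^2\le e^2\Delta^2/m^2 .
\]
Thus \eqref{lm} bounds the left side of \eqref{c3} by $C+CH\Delta^2/m$.

Now replace a general $\theta$ or $\theta'$ by its net point. By \eqref{net} and operator monotonicity of the logarithm, its matrix $A$ changes by at most $1/n$ in spectral norm. The identity
\[
e^X-e^{X'}=\int_0^1e^{sX}(X-X')e^{(1-s)X'}ds
\]
shows that $G_3$ changes by at most $C/(mn)$ in spectral norm. Since $\|\Omega\|_F^2\le2mn$, each of $\tr B$, $\Delta$, $m^{-1}\tr(\Omega B\Omega^T)$, $m^{-1/2}\|\Omega B\|_F$ and $T$ changes by at most $C$. The three claims follow from $(u+v)^2\le2u^2+2v^2$.
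\end{proof}

Set $C_1=6C_0$. Consider an attempt with
\[
m\ge m_*=\max\{\lambda,\,400H,\,50C_0HR(y)^2\},
\]
and suppose that $\Omega_0$ satisfies the conclusions of Lemma \ref{conc}. Write $\Pi$ for the posterior. The last term of $h_0$ is $6\eta$ times the middle expression of \eqref{c2}. So \eqref{c1} and \eqref{c2} give, for all $\theta$ and $\theta_*$,
\begin{equation}\label{env}
\eta\Delta(\theta,\theta_*)^2-C\le h(\theta)-\ell_*(\theta)\le25\eta\Delta(\theta,\theta_*)^2+C .
\end{equation}
Also
\[
D(\theta,Z)=\ell_*(\theta)-h(\theta)+T(\theta,\theta_*,Z)+\tfrac12\tr(A_\theta-A_{\theta_*}).
\]
By \eqref{c3} and the first inequality of \eqref{env}, $M(Z)\le C$ on a set of $\varphi$-probability at least $1/2$. By \eqref{acc} and the second inequality of \eqref{env}, the probability of success given $\theta_*$ and $h$ is at least $1/\{CF(\theta_*)\}$, where
\[
F(\theta_*)=\int e^{25\eta\Delta(\theta,\theta_*)^2}\,\Pi(d\theta).
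\]

It remains to average over the centre. Put $\xi=g-\ell$. By \eqref{c1}, $|\xi(\theta)-\xi(\theta_*)|\le C+\eta\Delta(\theta,\theta_*)^2$. By Jensen's inequality, the density of $\theta_*$ with respect to $\Pi$ satisfies
\[
\Bigl\{\int e^{\xi(\theta)-\xi(\theta_*)}\Pi(d\theta)\Bigr\}^{-1}\le\int e^{\xi(\theta_*)-\xi(\theta)}\Pi(d\theta)\le CF(\theta_*).
\]
Since $50\eta\le R(y)^{-2}$, it follows that
\[
E\,F(\theta_*)\le C\int F^2\,d\Pi\le C\iint e^{50\eta\Delta^2}\,d\Pi\,d\Pi\le2C .
\]
Now use $E(1/F)\ge1/E(F)$, and recall that the event assumed for $\Omega_0$ has probability at least $1/2$. The attempt succeeds with probability at least an absolute constant $c_0>0$.

Choose $k_0$ with $(1-c_0)^{k_0}\le1/4$. Once $m\ge m_*$, the probability of $j$ further doublings is at most $4^{-j}$. Hence the algorithm stops almost surely, and the expected sum of $m$ is $O(m_*)$. By Theorem \ref{th1}, the output of any attempt, given the past and given success, has distribution $\Pi$. So does the final output. \qed

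\subsection*{Proof of Theorem \ref{th3}}
Let $\theta_i$ be the net points, and let $p_\theta$ be the density of $N(0,\Sigma_\theta)$. Define $B_{ij}=-\log\int(p_{\theta_i}p_{\theta_j})^{1/2}$. Write the eigenvalues of $\Sigma_{\theta_i}^{-1}\Sigma_{\theta_j}$ as $e^{\mu_l}$, so that $|\mu_l|\le\lambda$. Since $\tanh s\ge s/(1+s)$ for $s\ge0$, we have $\log\cosh s\ge s^2/(2+2|s|)$. Hence
\begin{equation}\label{bh}
B_{ij}=\frac12\sum_l\log\cosh\frac{\mu_l}2\ge\frac1{24\lambda}\sum_l\mu_l^2\ge\frac{\Delta(\theta_i,\theta_j)^2}{24\lambda}.
\end{equation}
The last step is the inequality $\|\log(X^{-1/2}X'X^{-1/2})\|_F\ge\|\log X-\log X'\|_F$ for positive definite $X,X'$ (Bhatia, 2007, Theorem 6.1.4).

Partition $\Theta$ into measurable cells $U_i$ on which \eqref{net} holds with $\theta'=\theta_i$. Let $\pi_i$ and $\Pi_i(y)$ be their prior and posterior masses. For $\theta\in U_i$ we have $\Delta(\theta,\theta_i)\le1$. We also have $p_\theta\le e\tilde p_i$, where $\tilde p_i$ is the density of $N(0,e^{1/n}\Sigma_{\theta_i})$. By \eqref{bh},
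\[
V(y):=\iint e^{\Delta^2/(48\lambda)}\,d\Pi\,d\Pi\le e^{1/6}\sum_{i,j}\Pi_i(y)\Pi_j(y)e^{B_{ij}} .
\]
We now use square roots of prior masses, as in Walker (2004). If $p_\pi$ is the density of $P_\pi$, then
\[
p_\pi\Pi_i\Pi_j\le(p_\pi\Pi_i\cdot p_\pi\Pi_j)^{1/2}\le e(\pi_i\pi_j\tilde p_i\tilde p_j)^{1/2}.
\]
A common rescaling of two covariance matrices leaves their affinity unchanged, so $\int(\tilde p_i\tilde p_j)^{1/2}=e^{-B_{ij}}$. Therefore
\[
\int V\,dP_\pi\le e^{7/6}\Bigl(\sum_i\pi_i^{1/2}\Bigr)^2\le e^{H+7/6}.
\]
The variational inequality for Kullback--Leibler divergence gives
\[
\int\log V\,dP\le KL(P,P_\pi)+H+7/6 .
\]
Finally $V\ge1$, and Jensen's inequality gives $R(y)^2\le48\lambda\max\{1,\log_2V(y)\}$. This proves the bound. The last assertion follows from Theorem \ref{th2}. \qed

\subsection*{Proof of Theorem \ref{th4}}
The first lemma is standard; compare Hale et al. (2008).

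\begin{lemma}\label{fun}
For $|\gamma|\le1/2$, the vectors $\Sigma_\theta^\gamma v$ and $A_\theta v$ can be computed with guaranteed error $\varepsilon\|v\|$ at expected cost $\tau\{\lambda+\log(2/\varepsilon)\}^{O(1)}$.
\end{lemma}

\begin{proof}
For $1\le x\le e^\lambda$, let
\[
I_\gamma(x)=\int_{-\infty}^\infty e^{(1+\gamma)u}\Bigl(\frac1{1+e^u}-\frac1{x+e^u}\Bigr)du .
\]
Then $\log x=I_0(x)$ and $x^\gamma=1+\pi^{-1}\sin(\pi\gamma)I_\gamma(x)$, where in this proof $\pi$ is the usual constant. On the strip $|\mathrm{Im}\,u|\le\pi/2$, the integrand is holomorphic and bounded by $e^{\lambda-|\mathrm{Re}\,u|/2}$. The trapezoidal rule with step $w\le1$ therefore has error $O(e^{\lambda-\pi^2/w})$, uniformly in $x$ (Trefethen and Weideman, 2014, Theorem 5.1). Put $b=\lambda+\log(2/\varepsilon)$, take $w=1/(Cb)$, and truncate at $|u|\le Cb$. This leaves $O(b^2)$ solves, each to accuracy $e^{-O(b)}$.
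\end{proof}

\begin{lemma}\label{poly}
Fix $p\ge1$. Let $\psi$ be a polynomial of degree at most $k$ with $\|\nabla\psi\|\le\Gamma$ on $[-1,1]^p$, where $k,\Gamma\ge3$. Its maximum on the cube can be found to within $\varepsilon\le1$ in $\{k\log(\Gamma/\varepsilon)\}^{O(1)}$ operations. There is also a function $\mathcal E\ge e^\psi$ on the cube such that
\[
\int\mathcal E\le(k\log\Gamma)^{O(1)}\int e^\psi .
\]
Computing $\int\mathcal E$, evaluating $\mathcal E$, and sampling exactly in proportion to $\mathcal E$ each take $(k\log\Gamma)^{O(1)}$ operations.
\end{lemma}

\begin{proof}
We use the following result of Renegar (1992). Consider first-order formulas over the reals with a fixed number of variables and a fixed number of polynomial inequalities of degree at most $k$. Their quantifiers can be eliminated in $k^{O(1)}$ real-number operations, leaving $k^{O(1)}$ polynomials of degree $k^{O(1)}$. In particular such sentences can be decided at that cost, and a subset of the line defined in this way has at most $\kappa=k^{O(1)}$ connected components. The maximum of $\psi$ is then found by bisection.

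Compute $\psi_*$ with $\max\psi-1\le\psi_*\le\max\psi$. Let $\delta$ be the largest power of 2 not exceeding $(p\Gamma)^{-p}$, and put $j_0=1+\lceil\log(1/\delta)\rceil$. For $1\le j\le j_0$, let $W^j$ be the part of the cube where $\psi\ge\psi_*-j$. The gradient bound gives $\vol(W^j)\ge\delta$.

Define the width of a nonempty subset of $[-1,1]$ to be the least element of $\{\delta,2\delta,4\delta,\ldots,2\}$ that bounds the lengths of all its components. For each $j$ and each vector $s=(s_1,\ldots,s_p)$ of possible widths, define sets $W_i\subseteq[-1,1]^i$ as follows. Put $W_p=W^j$. Let $W_{i-1}$ consist of those $(\theta_1,\ldots,\theta_{i-1})$ above which the fibre of $W_i$ is nonempty and has width $s_i$. These sets have defining formulas whose size depends only on $p$. Call $(j,s)$ active if $W_1$ is nonempty and has width $s_1$, that is, if $W_0$ contains the empty vector. For an active pair,
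\begin{equation}\label{volume}
s_1\cdots s_p\le2^p\vol(W^j).
\end{equation}
Indeed, if every $s_i>\delta$, Fubini's theorem gives $\vol(W_i)\ge(s_i/2)\vol(W_{i-1})$ for each $i$. Otherwise the product is at most $2^p\delta$.

For an active pair, define a density $f_{j,s}$ by drawing the coordinates in order. If $(\theta_1,\ldots,\theta_{i-1})\in W_{i-1}$, divide $[-1,1]$ into closed intervals of length $s_i$, and draw $\theta_i$ uniformly from the union of those meeting the fibre of $W_i$. There are at most $3\kappa$ of them, and bisection with the decision procedure lists them. Otherwise draw $\theta_i$ uniformly from $[-1,1]$. The same procedure evaluates $f_{j,s}$. Set
\[
\mathcal E=e^{\psi_*-j_0}+(3\kappa)^p\sum_{(j,s)\text{ active}}e^{\psi_*-j+2}s_1\cdots s_p\,f_{j,s}.
\]

Outside $W^{j_0}$, the first term dominates $e^\psi$. For $\theta\in W^{j_0}$, take the least $j$ with $\theta\in W^j$, so that $\psi(\theta)\le\psi_*-j+2$. Choose $s_p,s_{p-1},\ldots,s_1$ in turn to be the widths of the fibres through $\theta$. Then $(j,s)$ is active, every initial segment of $\theta$ lies in the corresponding $W_i$, and $f_{j,s}(\theta)\ge\prod_i(3\kappa s_i)^{-1}$. Hence $\mathcal E\ge e^\psi$.

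There are $O\{(\log\Gamma)^{p+1}\}$ terms. By \eqref{volume} and the choice of $j_0$, each has integral at most $e^2(6\kappa)^p\int e^\psi$. Their integrals are explicit, and $\mathcal E$ is sampled as a mixture.
\end{proof}

We now implement Algorithm \ref{a2}. Put $L=\lambda+\log(Jn)+\log(1+\|y\|)$.

\emph{The net.} By (ii) and Cauchy's estimate, $\Sigma_0^{-1/2}\Sigma_\theta\Sigma_0^{-1/2}$ has bounded derivatives on each piece, and it is at least $I/2$. A grid of mesh $1/(Cn)$ therefore satisfies \eqref{net}. We may take $H=O\{\log(Jn)\}$.

\emph{Interpolation.} For $z\in\mathcal U$ and $s\ge0$, condition (ii) implies
\[
\|(\Sigma_0+sI)^{-1/2}(\Sigma_z-\Sigma_0)(\Sigma_0+sI)^{-1/2}\|_2\le1/2,
\]
and so $\|(\Sigma_z+sI)^{-1}\|_2\le2/(1+s)$. Define
\[
A_z=\int_0^\infty\{(1+s)^{-1}I-(\Sigma_z+sI)^{-1}\}\,ds .
\]
The integrand has norm at most $\min\{3/(1+s),\,4e^\lambda/(1+s)^2\}$. Hence $A_z$ is a holomorphic extension of $A_\theta$, and $\|A_z\|_2\le C\lambda$. As $m\ge\lambda$, the matrices $\exp\{-A_z/(2m)\}$ have norm at most $C$.

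Write the squared Frobenius norms in $h_0$ and $T$ as traces. Then $g_0$, $h_0$ and $-q/2+T(\cdot,\theta_*,Z)$ extend holomorphically to $\mathcal U$ on every piece, with modulus at most
\[
N=C\lambda^2(1+\|y\|^2+\|\Omega_0\|_F^2+\|\Omega\|_F^2).
\]
For $g_0$ and $h_0$ the term involving $\Omega$ is omitted. Truncating the Taylor series at degree $k$ in each variable gives error $O(N4^{-k})$ on the cube. Tensor Chebyshev interpolation has Lebesgue constant $O\{(\log k)^p\}$. Each function is thus approximated within $\varepsilon$ by the interpolant of sufficiently accurate values at $(k+1)^p$ nodes per piece, where $k=O\{\log(2N/\varepsilon)\}$. A value, including the computation of $Z$, needs one solve and $O(m)$ applications of Lemma \ref{fun}. We obtain piecewise polynomial approximations with guaranteed error $\varepsilon$, at expected cost
\begin{equation}\label{cost}
Jm\tau\{L+\log(2m/\varepsilon)\}^{O(1)} .
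\end{equation}
Here we have averaged powers of $\log N$ over the normal matrices.

\emph{Proposals.} Let $g$ and $h$ be these approximations with $\varepsilon=1$. By Markov's inequality for polynomials, their gradients are $O(k^2N)$. Apply Lemma \ref{poly} on each piece, and multiply its envelope by twice the prior density at the centre of the piece. By (i), rejection from the combined envelope samples exactly from $e^g\pi$ or $e^h\pi$, normalized. The expected cost is within \eqref{cost}. If $p=0$, the polynomials are constants and Lemma \ref{poly} is not needed.

\emph{Acceptance.} The function $h$ is known exactly. Interpolation and Lemma \ref{poly} therefore give $D(\theta,Z)$ and $M(Z)$, and hence the acceptance probability, to any guaranteed error $\varepsilon$ at cost \eqref{cost}. Following the series method of Devroye (1986), draw one uniform variable, and take $\varepsilon=2^{-j}$ for $j=1,2,\ldots$ until its comparison with that probability is decided. The decision is exact. Given $\theta$ and $\Omega$, it is still pending after stage $j$ with probability at most $2^{2-j}$. One attempt thus has expected cost $Jm\tau(L+\log m)^{O(1)}$.

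\emph{Total cost.} Sum over the attempts as in the proof of Theorem \ref{th2}. Since $m_*\le CLR(y)^2$ and $\log m_*=O(L)$, this gives the first bound. For the second, use Theorem \ref{th3} on the event $\|Y\|^2\le n^3e^\lambda$. On its complement, use $R(Y)^2\le2n\lambda^2$ and $\mathrm{pr}(\|Y\|^2>une^\lambda)\le1/u$ for $u\ge n^2$. \qed

\subsection*{Proof of Theorem \ref{th5}}
(a) We use a rotation invariance argument of the kind familiar from matrix--vector query bounds (Sun et al., 2019). Let $Q$ be the orthogonal projection onto a uniformly random subspace of the first $2k+1$ coordinates, of dimension $\rho\in\{k,k+1\}$. Put
\[
\Sigma_0=I,\qquad\Sigma_1=I+Q+e_ne_n^T,\qquad y=\{2(k+1)\log2\}^{1/2}e_n .
\]
Then $\ell(1)-\ell(0)=\frac12(k-\rho)\log2$. The posterior probability of $\theta=1$ is $1/2$ or $\sqrt2-1$ according to $\rho$, and these differ by more than $0.08$. Also $R(y)^2\le2(k+2)(\log2)^2\le k+2$.

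Every product can be obtained from one query $Qv$, so we work in $\mathbb R^{2k+1}$. The span $\mathcal L_j$ of the first $j$ queries and replies is invariant under $Q$, and $Q$ is known on it. We may therefore assume that the next query $v$ is a unit vector in $\mathcal L_j^\perp$.

We claim that for $j<k$, the space $\mathcal L_j$ has dimension $2j$, and that given the past, $Q$ restricted to $\mathcal L_j^\perp$ is a uniform projection of rank $\rho-j$. This holds for $j=0$. If it holds for $j$, then
\[
Qv=bv+\{b(1-b)\}^{1/2}w,\qquad b\sim\mathrm{Beta}\Bigl(\frac{\rho-j}2,\frac{2k+1-\rho-j}2\Bigr),
\]
where $w$ is an independent uniform unit vector orthogonal to $\mathcal L_j$ and $v$. The projection has rank one on the span of $v$ and $w$. Its conditional distribution is invariant under rotations fixing $\mathcal L_{j+1}$ pointwise. This gives the claim for $j+1$.

Only $b$ carries information about $\rho$. Put $a=(k-j)/2$, and let $\Psi$ be the digamma function. The divergence between the two beta distributions is
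\[
\tfrac12\{\Psi(a+\tfrac12)-\Psi(a)\}\le\tfrac12\{\Psi(a+1)-\Psi(a)\}=\frac1{k-j}.
\]
By the chain rule and Pinsker's inequality, the two distributions of a transcript of $l\le k/2$ queries are within $(l/k)^{1/2}$ in total variation.

Suppose that the expected number of products is at most $u$ on all these inputs. Stopping the algorithm after $l=\lfloor100u\rfloor$ products changes each output distribution by at most $0.01$. The two output distributions then still differ by more than $0.04$. Hence $l\ge0.0016k$, which proves (a).

(b) Use the same matrices with $k=\lfloor n/2\rfloor-1$. One product simulates $Y\sim P_\pi$, and another gives $Y^T\Sigma_1^{-1}Y$. The two possible values of $\frac12\log\det\Sigma_1$ differ by $\frac12\log2>0.2$. So the algorithm determines $\rho$ with probability $2/3$. The stopping argument and transcript bound in (a) give the result.

(c) Let $K_0=I$. In the null model let $K_1=I$, and in model $\{i,j\}$ let $K_1=I+e_ie_j^T+e_je_i^T$. Put $P_0=N(0,2I)$. Suppose that the algorithm reads $u$ entries in expectation in the null model. Then some pair $\{i,j\}$ is read with probability at most $u/\binom n2$. For the same $Y\sim P_0$ and the same random draws, the runs in the null model and in model $\{i,j\}$ agree unless that pair is read. In model $\{i,j\}$ we have $P_\pi\ge P_0/2$, so the mean error under $P_0$ is at most $2c$. Writing $\Pi_{ij}$ for the posterior in that model, we obtain
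\[
\int\bigl|\Pi_{ij}(\theta=1\mid y)-\tfrac12\bigr|\,P_0(dy)\le3c+u\Big/\binom n2 .
\]
The integrand is a fixed nonzero continuous function of $(y_i,y_j)$, so the left side is a positive absolute constant. Taking $c$ small proves (c). \qed

\subsection*{Proof of Theorem \ref{th6}}
Discard values of $a$ with zero prior mass, and rescale so that $\sigma^2\ge1$. Then $\tr\Sigma_\theta=O(n)$ and $\lambda=O(\log n)$. By Theorem \ref{th4}, it is enough to supply a solver and to count the pieces.

\emph{The solver in (a) and (b).} We use randomized coordinate descent (Leventhal and Lewis, 2010). Let $G=\Sigma_\theta+sI$. Start at $x=0$ and maintain the residual $b=v-Gx$. At each step choose $i$ with probability $G_{ii}/\tr G$, and add $b_i/G_{ii}$ to $x_i$. A step needs one column of $G$ and $O(n)$ operations. It reduces $b^TG^{-1}b$ by $b_i^2/G_{ii}$, whose expectation is
\[
\frac{\|b\|^2}{\tr G}\ge\frac{1+s}{\tr\Sigma_\theta+ns}\,b^TG^{-1}b\ge\frac{b^TG^{-1}b}{\tr\Sigma_\theta}.
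\]
The condition number of $G$ is at most $e^\lambda$. After $l$ steps, therefore,
\[
E\|b\|^2\le\exp(\lambda-l/\tr\Sigma_\theta)\|v\|^2 .
\]
Stop when $\|b\|\le\varepsilon\|v\|$. Since $G\succeq I$, this certifies the required accuracy. Markov's inequality bounds the expected number of steps by $O\{n\log(n/\varepsilon)\}$. Thus $\tau=O(n^2\log n)$.

\emph{The solver in (c).} If $Q$ is the given inverse kernel matrix, then
\[
(\Sigma_\theta+sI)^{-1}=QG^{-1},\qquad G=e^{\alpha_1}I+(e^{\alpha_0}+s)Q .
\]
The matrix $G$ is symmetric and diagonally dominant, with condition number $n^{O(1)}$. Spielman and Teng (2014) solve such systems to relative error $\varepsilon$ in the energy norm in expected time $\nu\log^{O(1)}(n)\log(2/\varepsilon)$. Run their algorithm with tolerance $\varepsilon n^{-O(1)}$, and repeat if necessary until $\|v-Gx\|\le\varepsilon\|v\|$. Since $\|QG^{-1}\|_2\le1$, the vector $Qx$ has the required accuracy. Thus $\tau=\nu\log^{O(1)}n$.

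\emph{The pieces in (a) and (c).} Write $\|v\|_\theta^2=v^*\Sigma_\theta v$ for $v\in\mathbb C^n$. Change each $\alpha_j$ by a complex $z_j$ with $|z_j|\le1/10$, and call the resulting matrix $\Sigma'$. Each positive semidefinite summand of $\Sigma_\theta$ is multiplied by a number within $1/4$ of 1. By the Cauchy--Schwarz inequality,
\[
|v^*(\Sigma'-\Sigma_\theta)w|\le\tfrac14\|v\|_\theta\|w\|_\theta .
\]
Divide the box into a fixed number of sufficiently small boxes, and rescale each to $[-1,1]^p$. This gives (ii), and uniform continuity of the prior density gives (i). Thus $J=O(t)$.

\emph{The pieces in (b).} Change also each $\beta_j$ by a complex $\zeta_j$. Let $\xi\sim N(0,I_d)$, and put
\[
\chi_\zeta(\xi)=\exp\{-d\zeta/2+(1-e^{-\zeta})\|\xi\|^2/2\}.
\]
For real $\zeta$, this is the density of $N(0,e^\zeta I_d)$ with respect to $N(0,I_d)$. Hence, with $\mathrm i^2=-1$,
\[
\exp(-ue^{\beta+\zeta}\|x-x'\|^2)=E\bigl[\chi_\zeta(\xi)\exp\{\mathrm i(2ue^\beta)^{1/2}\xi^T(x-x')\}\bigr].
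\]
By analytic continuation the identity holds for $|\zeta|\le1/10$, and the kernels are holomorphic there. Put $\hat v=\sum_lv_l\exp\{-\mathrm i(2ue^{\beta_j})^{1/2}\xi^Tx_l\}$. The $j$th kernel contributes
\[
e^{\alpha_j}\int E\bigl[\{e^{z_j}\chi_{\zeta_j}(\xi)-1\}\,\overline{\hat v}\,\hat w\bigr]\mu_{j,a}(du)
\]
to $v^*(\Sigma'-\Sigma_\theta)w$, and it contributes $e^{\alpha_j}\int E|\hat v|^2\mu_{j,a}(du)$ to $\|v\|_\theta^2$.

Let $b=C(d+\log n)$ with $C\ge1$, and suppose that $|\zeta_j|\le1/(20b)$. On the event $\|\xi\|^2\le b$, the term in braces has modulus at most $1/4$. By the Cauchy--Schwarz inequality, these parts of all the kernels, together with the noise term, contribute at most $\frac14\|v\|_\theta\|w\|_\theta$.

Off that event, the term in braces has modulus at most $3e^{\|\xi\|^2/8}$, and $|\hat v\hat w|\le n\|v\|\|w\|$. Moreover
\[
E\bigl(e^{\|\xi\|^2/8};\ \|\xi\|^2>b\bigr)\le e^{-b/8}Ee^{\|\xi\|^2/4}=2^{d/2}e^{-b/8}.
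\]
For $C$ large enough, these parts contribute at most $\frac14\|v\|\|w\|\le\frac14\|v\|_\theta\|w\|_\theta$ in total. So (ii) holds on boxes whose sides are of order $1/b$ in the $r$ range coordinates and of constant length in the others. Thus $J=O\{t(d+\log n)^r\}$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Banerjee, A., Dunson, D. and Tokdar, S. (2011). Efficient Gaussian process regression for large data sets. arXiv preprint; \emph{Biometrika} 100 (2013), 75--89.

Banerjee, S., Gelfand, A. E., Finley, A. O. and Sang, H. (2008). Gaussian predictive process models for large spatial data sets. \emph{J. R. Statist. Soc. B} 70, 825--848.

Bhatia, R. (2007). \emph{Positive Definite Matrices}. Princeton University Press.

Burt, D. R., Rasmussen, C. E. and van der Wilk, M. (2019). Rates of convergence for sparse variational Gaussian process regression. \emph{Proc. ICML}.

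Cazelles, E. and Tobar, F. (2026). Efficient Gaussian process learning via subspace projections. arXiv:2601.16332.

Clark, M. A. and Kennedy, A. D. (2007). Accelerating dynamical-fermion computations using the rational hybrid Monte Carlo algorithm with multiple pseudofermion fields. \emph{Phys. Rev. Lett.} 98, 051601.

Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.

Dong, K., Eriksson, D., Nickisch, H., Bindel, D. and Wilson, A. G. (2017). Scalable log determinants for Gaussian process kernel learning. \emph{Proc. NeurIPS}.

Ellam, L., Strathmann, H., Girolami, M. and Murray, I. (2017). A determinant-free method to simulate the parameters of large Gaussian fields. \emph{Stat} 6, 271--281.

Filippone, M. and Engler, R. (2015). Enabling scalable stochastic gradient-based inference for Gaussian processes by employing the Unbiased LInear System SolvEr (ULISSE). \emph{Proc. ICML}.

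Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. \emph{Ann. Appl. Probab.} 8, 131--162.

Gardner, J. R., Pleiss, G., Bindel, D., Weinberger, K. Q. and Wilson, A. G. (2018). GPyTorch: blackbox matrix-matrix Gaussian process inference with GPU acceleration. \emph{Proc. NeurIPS}.

Hale, N., Higham, N. J. and Trefethen, L. N. (2008). Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. \emph{SIAM J. Numer. Anal.} 46, 2505--2523.

Kielstra, P. M. and Lindsey, M. (2024). A gradient-based and determinant-free framework for fully Bayesian Gaussian process regression. arXiv preprint.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

Leventhal, D. and Lewis, A. S. (2010). Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.} 35, 641--654.

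Lyne, A.-M., Girolami, M., Atchad\'e, Y., Strathmann, H. and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. \emph{Statist. Sci.} 30, 443--467.

Madhavan, M., Alexanderian, A. and Saibaba, A. K. (2026). FlexTrace: exchangeable randomized trace estimation for matrix functions. arXiv:2603.05721.

M\o ller, J., Pettitt, A. N., Reeves, R. and Berthelsen, K. K. (2006). An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. \emph{Biometrika} 93, 451--458.

Murray, I., Ghahramani, Z. and MacKay, D. J. C. (2006). MCMC for doubly-intractable distributions. \emph{Proc. UAI}.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, I--III. \emph{J. Symbolic Comput.} 13, 255--352.

Sch\"afer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.} 43, A2019--A2046.

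Spielman, D. A. and Teng, S.-H. (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.} 35, 835--885.

Stein, M. L. (2014). Limitations on low rank approximations for covariance matrices of spatial data. \emph{Spatial Statistics} 8, 1--19.

Stein, M. L., Chen, J. and Anitescu, M. (2013). Stochastic approximation of score functions for Gaussian processes. \emph{Ann. Appl. Statist.} 7, 1162--1191.

Sun, X., Woodruff, D. P., Yang, G. and Zhang, J. (2019). Querying a matrix through matrix-vector products. \emph{Proc. ICALP}.

Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. \emph{SIAM Review} 56, 385--458.

Ubaru, S., Chen, J. and Saad, Y. (2017). Fast estimation of $\tr(f(A))$ via stochastic Lanczos quadrature. \emph{SIAM J. Matrix Anal. Appl.} 38, 1075--1099.

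Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2028--2043.

Weingarten, D. H. and Petcher, D. N. (1981). Monte Carlo integration for lattice gauge theories with fermions. \emph{Phys. Lett. B} 99, 333--338.
\par}

\end{document}
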